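# Nonlinear Controller Matching by Well-Conditioned Convex Costs: A Small-Gain Theorem and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller matching seeks a stage cost under which Model Predictive Control (MPC) reproduces a given controller. For a linear plant, every stabilizing gain $\hat K$ is known to be matched by a positive-definite quadratic cost. We ask how much nonlinearity can be added to $\hat K$ before no convex cost with a finite condition number matches the resulting law on the whole state space. Consider the laws $u=-\hat Kx+\phi(Cx)$, where $\phi$ is $\rho$-Lipschitz and $\phi(0)=0$, and let $\gamma$ be the $\mathcal H_\infty$ norm of the loop seen by $\phi$. We prove that all of them can be matched if and only if $\rho\gamma<1$. Necessity assumes that the nominal closed loop has no zero eigenvalue unobservable through $C$, which is automatic for $C=I$. Under the same assumption, the worst-case condition number is of order $(1-\rho\gamma)^{-2}$, and we compute exactly the worst-case weight on deviations from the law. As a consequence, some smooth controllers with globally contracting closed loops admit no such cost.

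## I. Introduction

MPC is often installed on top of a controller that already works well, and should then depart from it only when constraints require. Cost functions with this property were designed for linear controllers in [2], [3], in the tradition of Kalman's inverse problem [4]. Zanon and Bemporad [1] proved that every stabilizing gain is optimal for a positive-definite stage cost with cross terms. Among these costs they select the one with the smallest condition number.

Baseline controllers, however, often contain saturations, dead zones or scheduled gains. Such laws cannot be optimal for an unconstrained quadratic cost. They may still be optimal for a strongly convex cost with a Lipschitz gradient, for which a condition number is defined. This raises a question about the construction in [1]: how far can a linear controller be bent before its best condition number becomes infinite?

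Earlier nonlinear results do not answer it. The inverse problem of [5] does not require convexity in the state. Continuous laws were recovered from parametric convex programs in [6], and piecewise affine laws from problems with horizon at most two in [7]. Neither construction asks for a stationary infinite-horizon cost with bounded conditioning. The closest work is [8], which uses Bregman divergences to design convex costs and nonlinear optimal laws for linear plants, with a quadratic cost-to-go imposed.

In this paper we show that, under a rank condition, the admissible Lipschitz constants are exactly those below the *complex* stability radius of the nominal loop [9], although the perturbations are real, static and time-invariant. For linear perturbations, [1] gives the *real* stability radius, which can be arbitrarily larger. We also find the rate at which the condition number diverges, and the exact worst-case size of the nonlinear counterpart of the tuning matrix $\Gamma$ of [1].

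Sufficiency combines a bounded-real storage function with known tools from convex analysis. The main contribution is the converse, which to our knowledge is new. If all laws had to share one quadratic value function, the threshold would follow from the equivalence between quadratic stability and an $\mathcal H_\infty$ bound [10]. Here each law may have its own value function, with a discontinuous Hessian adapted to the nonlinearity. We show that this freedom gains nothing in the worst case.

Section II states the problem and Section III solves it. Section IV treats MPC and input nonlinearities, for which the result becomes a converse to the circle criterion. Section V gives examples, and Section VI concludes.

## II. Problem Formulation

Consider the plant
$$x_+=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
and a gain $\hat K$ such that $A_{\hat K}:=A-B\hat K$ is Schur. We write $z=(x,u)$, $|\cdot|$ for the Euclidean norm, and $|x|_P^2=x^\top Px$. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the $\ell^2$ norm of a sequence.

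Fix $C\in\mathbb R^{p\times n}$. For $\rho>0$, let $\mathcal L_\rho$ be the set of $\rho$-Lipschitz maps $\phi:\mathbb R^p\to\mathbb R^m$ with $\phi(0)=0$. Each such map defines a law and a closed loop,
$$\kappa_\phi(x)=-\hat Kx+\phi(Cx),\qquad f_\phi(x)=A_{\hat K}x+B\phi(Cx).$$
The linear system seen by $\phi$ and its gain are
$$G(\zeta)=C(\zeta I-A_{\hat K})^{-1}B,\qquad \gamma=\max_{|\zeta|=1}\|G(\zeta)\|.$$

A stage cost $\ell:\mathbb R^{n+m}\to[0,\infty)$ with $\ell(0)=0$ is *well conditioned* if, for some $\mu>0$ and $\beta<\infty$,
$$\ell-\tfrac{\mu}{2}|z|^2\quad\text{and}\quad \tfrac{\beta\mu}{2}|z|^2-\ell\quad\text{are convex.} \tag{2}$$
The least such $\beta$ is its *condition number*. For $\ell=\frac12z^\top Hz$ this is the condition number of $H$. We will use the standard fact that, if $V$ and $\frac L2|\cdot|^2-V$ are convex, then $V$ has an $L$-Lipschitz gradient.

The cost $\ell$ *matches* $\kappa_\phi$ if, for every $x_0\in\mathbb R^n$, the closed-loop trajectory attains
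$$V(x_0):=\inf\Big\{\sum_{k=0}^\infty\ell(x_k,u_k)\ \Big|\ x_{k+1}=Ax_k+Bu_k\Big\}.$$
This value is finite because $\hat K$ is stabilizing. For a matching cost, Bellman's equation says that
$$q(x,u):=\ell(x,u)+V(Ax+Bu)-V(x)$$
is nonnegative and vanishes at $u=\kappa_\phi(x)$. The *deviation weight* $\Gamma(\ell)$ is the least $\Gamma$ such that
$$q(x,u)\le\tfrac\Gamma2|u-\kappa_\phi(x)|^2\quad\text{for all }x,u. \tag{3}$$
For quadratic costs it is the norm of the tuning matrix $R+B^\top PB$ of [1]. Since it scales with $\ell$, we call $\ell$ *normalized* if $\ell-\frac12|Cx|^2$ is convex.

Let $\beta^\star(\phi)$ be the infimum of the condition number over all well-conditioned costs matching $\kappa_\phi$. Let $\Gamma^\star(\phi)$ be the infimum of $\Gamma(\ell)$ over those that are also normalized.

**Problem 1 (Nonlinear controller matching).** Find all $\rho$ such that every $\kappa_\phi$ with $\phi\in\mathcal L_\rho$ is matched by a well-conditioned cost. For these $\rho$, determine how large $\beta^\star(\phi)$ and $\Gamma^\star(\phi)$ can be.

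Our lower bounds use the rank condition
$$\ker A_{\hat K}\cap\ker C=\{0\}. \tag{4}$$
It holds if $C=I$, if $A_{\hat K}$ is nonsingular, or if $(A_{\hat K},C)$ is observable.

## III. Solution to the Nonlinear Matching Problem

Assume $\gamma>0$. Replacing $C$, $\phi$, $\rho$ by $C/\gamma$, $\phi(\gamma\,\cdot)$, $\rho\gamma$ leaves the law unchanged, so in the lemmas we take $\gamma=1$. Fix $M\ge1$ such that every trajectory of (1) with $w:=u+\hat Kx\in\ell^2$ satisfies
$$\|Cx\|\le M|x_0|+\|w\|,\qquad \|z\|\le M(|x_0|+\|w\|). \tag{5}$$

### *Construction of the Cost*

The cost in [1] is a penalty on $u+\hat Kx$ plus a telescoping quadratic term. We keep this structure. The penalty is adapted from Fitzpatrick's function [11] and smoothed as in [12].

**Lemma 2.** Let $\rho<1$, $\phi\in\mathcal L_\rho$ and $0<\delta\le1$. There is a function $g:\mathbb R^p\times\mathbb R^m\to\mathbb R$ such that

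(a) $0\le g(y,w)\le |w-\phi(y)|^2/(2(1-\rho))$;

(b) $g-\frac12\big((1-\delta)|w|^2-(\rho+\delta)|y|^2\big)$ is convex;

(c) $\delta^{-1}(|y|^2+|w|^2)-g$ is convex.

*Proof.* With $\lambda=2/\delta$, define
$$g_0(y,w)=\sup_{\eta\in\mathbb R^p}\tfrac12\big(|w-\phi(\eta)|^2-\rho|y-\eta|^2\big),$$
$$g(y,w)=\inf_{y',w'}\Big\{g_0(y',w')+\tfrac\lambda2\big(|y-y'|^2+|w-w'|^2\big)\Big\}.$$
Taking $\eta=y$ gives $g_0\ge0$, and hence $0\le g\le g_0$. With $e=|w-\phi(y)|$ and $r=|y-\eta|$, we have
$$|w-\phi(\eta)|^2\le(e+\rho r)^2\le \frac{e^2}{1-\rho}+\rho r^2,$$
which proves (a). The function in (c) is a supremum of affine functions, so it is convex.

For the same reason $g_0-\frac12(|w|^2-\rho|y|^2)$ is convex. Moreover,
$$|w'|^2-\rho|y'|^2+\lambda\big(|y-y'|^2+|w-w'|^2\big)\ge\frac{\lambda}{\lambda+1}|w|^2-\frac{\lambda\rho}{\lambda-\rho}|y|^2\ge(1-\delta)|w|^2-(\rho+\delta)|y|^2.$$
The difference of the two outer expressions is a nonnegative quadratic form in $(y,w,y',w')$, and hence convex. Thus the function in (b) is a partial infimum of a jointly convex function. ∎

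**Lemma 3.** Let $\rho<1$ and $0<4\delta<1-\rho$. There is $P\succ0$ such that, for every $\phi\in\mathcal L_\rho$ and $g$ from Lemma 2, the cost
$$\ell(x,u)=\tfrac12|x|_P^2-\tfrac12|Ax+Bu|_P^2+g(Cx,u+\hat Kx) \tag{6}$$
is well conditioned and matches $\kappa_\phi$, with $V=\frac12|x|_P^2$. Its condition number is at most $c_0/\delta^2$, where $c_0$ depends only on $A,B,C,\hat K$. Furthermore, $\ell/(1-\rho-4\delta)$ is normalized.

*Proof.* Put $\mu=\delta/(2M^2)$ and
$$J(x_0,w)=(1-3\delta)\|Cx\|^2+\mu\|z\|^2-(1-\delta)\|w\|^2 .$$
By (5),
$$J(x_0,w)\le-\delta\|w\|^2+2M|x_0|\|w\|+(M^2+\delta)|x_0|^2\le 2M^2|x_0|^2/\delta .$$
Hence $J$ is a quadratic form that is uniformly concave in $w\in\ell^2$, and $\sup_wJ(x_0,w)=|x_0|_P^2$ with $\mu I\preceq P\preceq(2M^2/\delta)I$. Fixing the first input gives
$$|x|_P^2-|Ax+Bu|_P^2+(1-\delta)|u+\hat Kx|^2-(1-3\delta)|Cx|^2-\mu|z|^2\ge0.$$
This quadratic form is therefore convex. Adding half of it to the function in Lemma 2(b), evaluated at $(Cx,u+\hat Kx)$, shows that
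$$\ell-\tfrac\mu2|z|^2-\tfrac12(1-\rho-4\delta)|Cx|^2$$
is convex. By Lemma 2(a), $|\ell(z)|=O(|z|^2)$, so $\ell$ attains its minimum $0$ at the origin.

Let $E$ be the matrix of $z\mapsto(Cx,u+\hat Kx)$. By Lemma 2(c), condition (2) holds with $\beta\mu=2(M^2+\|E\|^2)/\delta$. We can thus take $c_0=4M^2(M^2+\|E\|^2)$.

Finally, every trajectory satisfies
$$\sum_{k=0}^{N-1}\ell(x_k,u_k)+\tfrac12|x_N|_P^2=\tfrac12|x_0|_P^2+\sum_{k=0}^{N-1}g(Cx_k,u_k+\hat Kx_k). \tag{7}$$
A trajectory with finite cost has $x_N\to0$, so it costs at least $\frac12|x_0|_P^2$. Under $\kappa_\phi$ the last sum vanishes, so the cost is at most $\frac12|x_0|_P^2$. ∎

### *A Necessary Condition*

For $V\in C^1$, let
$$D_V(\tilde x,x)=V(\tilde x)-V(x)-\nabla V(x)^\top(\tilde x-x)$$
be its Bregman divergence. Let $\mathcal V_L$ be the set of convex functions with $L$-Lipschitz gradient, $V(0)=0$ and $\nabla V(0)=0$. By the Arzelà–Ascoli theorem, $\mathcal V_L$ is compact under locally uniform convergence of functions and gradients. By Rademacher's theorem, its elements have Hessians almost everywhere (a.e.), with values in
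$$\mathcal P:=\{P=P^\top\mid 0\preceq P\preceq LI\}.$$

Given $L$ and $\Gamma$, a pair $U,V\in\mathcal V_L$ *certifies* $\phi$ if, for all $x,\tilde x\in\mathbb R^n$ and $v\in\mathbb R^m$,
$$D_U(\tilde x,x)+\tfrac\Gamma2|v|^2\ \ge\ D_V\big(f_\phi(\tilde x)+Bv,\,f_\phi(x)\big)+\tfrac12|C(\tilde x-x)|^2. \tag{8}$$
This property is preserved under limits of $U,V$ in $\mathcal V_L$ and locally uniform limits of $\phi$.

**Lemma 4.** Let $\ell$ be a normalized cost that satisfies (2) and matches $\kappa_\phi$. Then $V\in\mathcal V_L$ with $L=\beta\mu M^2$, and
$$\Gamma(\ell)\le\beta\mu(1+M^2\|B\|^2). \tag{9}$$
Moreover, $(V,V)$ certifies $\phi$ with $\Gamma=\Gamma(\ell)$.

*Proof.* The function $V$ is finite, convex and minimal at $V(0)=0$. To the optimal trajectory from $x$, add and subtract the trajectory from $d$ generated by $u=-\hat Kx$. By (2) and (5),
$$V(x+d)+V(x-d)-2V(x)\le\beta\mu M^2|d|^2,$$
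so $V\in\mathcal V_L$.

It follows that $q\in C^1$, and both $q$ and $\nabla q$ vanish on the graph of $\kappa_\phi$. The gradient of $q(x,\cdot)$ is Lipschitz with constant $\beta\mu+L\|B\|^2$, which gives (9). For $z=(x,\kappa_\phi(x))$ and $\tilde z=(\tilde x,\kappa_\phi(\tilde x)+v)$, inequality (3) yields
$$\tfrac\Gamma2|v|^2\ge q(\tilde z)=D_q(\tilde z,z)=D_\ell(\tilde z,z)+D_V\big(f_\phi(\tilde x)+Bv,f_\phi(x)\big)-D_V(\tilde x,x).$$
Normalization gives $D_\ell(\tilde z,z)\ge\frac12|C(\tilde x-x)|^2$, and (8) follows. ∎

The next lemma provides one nonlinearity that contains approximate copies of all the others.

**Lemma 5.** There is a smooth map $\phi^\circ\in\mathcal L_1$, vanishing near the origin and depending only on $p$ and $m$, whose rescalings $\phi^\circ(R\,\cdot)/R$, $R>0$, are dense in $\mathcal L_1$ under locally uniform convergence.

*Proof.* For $\eta>0$, the radial map
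$$\pi(y)=\max\{0,\min\{|y|-\eta,\ 2/\eta-|y|\}\}\,\frac{y}{|y|},\qquad \pi(0)=0,$$
is 1-Lipschitz, and $|\pi(y)-y|\le\eta$ for $|y|\le1/\eta$. Mollifying $\phi\circ\pi$ shows that the smooth elements of $\mathcal L_1$ with compact support in $\mathbb R^p\setminus\{0\}$ are dense.

Choose a sequence $\psi_j$ of such maps that has every element of $\mathcal L_1$ as a limit point. Choose $r_j\ge j$ such that $\psi_j$ is supported in $\{1/r_j<|y|<r_j\}$, and $R_j>0$ with $R_{j+1}/r_{j+1}>R_jr_j+1$. Set
$$\phi^\circ(y)=\sum_jR_j\psi_j(y/R_j).$$
The terms are supported in disjoint annuli that tend to infinity. Hence $\phi^\circ$ is smooth, 1-Lipschitz and zero near the origin. Finally, $|\phi^\circ(R_jy)/R_j-\psi_j(y)|\le1/r_j$ for $|y|\le r_j$. ∎

### *From Nonquadratic to Quadratic Certificates*

The next two lemmas are proved under the following hypothesis.

**(H)** The pair $(A_{\hat K},B)$ is controllable, (4) holds, and there are $L,\Gamma$ such that every $\phi\in\mathcal L_\rho$ is certified by some pair $(V,V)$.

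Under (H), there is a matrix $\bar\Delta$ such that
$$\|\bar\Delta\|<\rho,\qquad \bar A:=A_{\hat K}+B\bar\Delta C\ \text{ is Schur and nonsingular.} \tag{10}$$
Indeed, by controllability there is a subspace $\mathcal W$ that $B$ maps bijectively onto a complement of $\operatorname{im}A_{\hat K}$. By (4), there is a matrix $\Delta$ with range $\mathcal W$ such that $\Delta C$ is injective on $\ker A_{\hat K}$. For $t\ne0$, the equation $(A_{\hat K}+tB\Delta C)x=0$ forces $A_{\hat K}x=0$ and $\Delta Cx=0$, and hence $x=0$. Take $\bar\Delta=t\Delta$ with $t$ small.

We first show that static nonlinearities can imitate time-varying ones. A *chain* for $\phi_0,\dots,\phi_{T-1}$ is a sequence $V_0,\dots,V_T\in\mathcal V_L$ such that $(V_k,V_{k+1})$ certifies $\phi_k$ for each $k<T$.

**Lemma 6.** Under (H), every finite sequence in $\mathcal L_\rho$ has a chain.

*Proof.* Since $C\neq0$, (10) shows that the matrices $C\bar A^k$ and $C\bar A^k(I-\bar A^{j-k})$, $j>k$, are nonzero. We can therefore choose $\bar x_0$ such that, with $\bar x_k=\bar A^k\bar x_0$, the outputs $y_k=C\bar x_k$, $k<T$, are distinct and nonzero.

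For $h>0$, set $\phi^h(0)=0$ and
$$\phi^h(y)=\bar\Delta y_k+h\,\phi_k\big((y-y_k)/h\big)\qquad\text{for }|y-y_k|\le r .$$
On the $k$-th ball, $\phi^h$ is $\rho$-Lipschitz and stays within $\rho r$ of $\bar\Delta y_k$. Because $\|\bar\Delta\|<\rho$, there is $r>0$, independent of $h$, for which the balls are disjoint, exclude the origin, and make $\phi^h$ $\rho$-Lipschitz on its whole domain. Kirszbraun's theorem [13] extends a Lipschitz map between Euclidean spaces from any subset without increasing its constant. So we may take $\phi^h\in\mathcal L_\rho$.

Let $(V^h,V^h)$ certify $\phi^h$, and define
$$V_k^h(x)=h^{-2}D_{V^h}(\bar x_k+hx,\bar x_k).$$
These functions belong to $\mathcal V_L$. For $|Cx|\le r/h$ we have
$$f_{\phi^h}(\bar x_k+hx)=\bar x_{k+1}+hf_{\phi_k}(x).$$
Apply (8) at $\bar x_k+hx$, $\bar x_k+h\tilde x$, $hv$ and divide by $h^2$. This shows that $(V_k^h,V_{k+1}^h)$ satisfies (8) for $\phi_k$ whenever $|Cx|,|C\tilde x|\le r/h$. A subsequential limit as $h\to0$ is a chain. ∎

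The next lemma is the central step. It uses laminates and weak limits, which are classical tools in the study of microstructure [14], [15]. The nonlinearity alternates between two gains on thin parallel slabs. A value function can adapt its Hessian to the slabs, but on average only in the normal direction. We choose the slab widths so that this adaptation cancels.

**Lemma 7.** Assume (H). Let $\|\Delta_0\|,\|\Delta_1\|\le\rho$ with $\operatorname{rank}(\Delta_1-\Delta_0)\le1$, and put $A_i=A_{\hat K}+B\Delta_iC$. For all $\xi_0,\xi_1\in\mathbb R^n$ and $v_0,v_1\in\mathbb R^m$ there is $P\in\mathcal P$ such that
$$\sum_{i=0}^1|\xi_i|_P^2\ \ge\ \sum_{i=0}^1\Big(|A_i\xi_i+Bv_i|_P^2+|C\xi_i|^2-\Gamma|v_i|^2\Big). \tag{11}$$

*Proof.* Write $\Delta_1-\Delta_0=a\nu^\top$ and $c=C^\top\nu$. If $c=0$, then $A_0=A_1$, so we may replace $\Delta_1$ by $\Delta_0$, take $a=0$ and choose $\nu$ with $c\ne0$. Replacing $\Delta_i$ by $(1-t)\Delta_i+t\bar\Delta$, $t\in[0,1]$, preserves $\nu$ and the norm bound. It makes both $A_i$ nonsingular for all but finitely many $t$. Since $\mathcal P$ is compact, the claim is preserved under limits of the data. We may therefore assume that $A_0,A_1$ are nonsingular and that $c^\top\xi_i\ne0$ for both $i$.

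Denote the left side of (11) by $\Lambda(P)$ and the $i$-th term on the right by $F_i(P)$. Each $F_i$ is affine and nondecreasing in $P$. If the claim fails, there is $\alpha>0$ with
$$F_0(P)+F_1(P)\ge\Lambda(P)+\alpha\qquad\text{for all }P\in\mathcal P. \tag{12}$$

*Step 1: the laminate.* Set
$$\theta_i=\frac{(c^\top\xi_i)^2}{(c^\top\xi_0)^2+(c^\top\xi_1)^2}\in(0,1).$$
Let $\chi$ be the 1-periodic function equal to $1$ on $[0,\theta_1)$ and $0$ on $[\theta_1,1)$, and define
$$\phi^h(y)=\Delta_0y+a\int_0^{\nu^\top y}\chi(t/h)\,dt .$$
Its Jacobian is a.e. $\Delta_0$ or $\Delta_1$, so $\phi^h\in\mathcal L_\rho$.

Put $\chi_1^h(x)=\chi(c^\top x/h)$ and $\chi_0^h=1-\chi_1^h$. The closed loop $f^h:=f_{\phi^h}$ has Jacobian $A_i$ on the slabs where $\chi_i^h=1$. As $h\to0$, we have $\chi_i^h\rightharpoonup\theta_i$ weak-$*$ in $L^\infty$, and $f^h$ converges uniformly to $\bar f(x)=(\theta_0A_0+\theta_1A_1)x$.

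*Step 2: gain of curvature.* Suppose that $(U^h,V^h)$ certifies $\phi^h$, that $\Lambda(\nabla^2V^h)\ge s$ a.e., and that $U^h\to U$ and $V^h\to V$ along a sequence $h\to0$. We claim that
$$\Lambda(\nabla^2U)\ge s+\alpha\quad\text{a.e.} \tag{13}$$

Since both $A_i$ are nonsingular, preimages of null sets under $f^h$ are null. Hence $(\nabla^2V^h)\circ f^h$ is defined a.e. Take $\tilde x=x+t\xi_i$ and $v=tv_i$ in (8), divide by $t^2/2$ and let $t\to0$. This gives
$$\xi_i^\top\nabla^2U^h\,\xi_i\ge F_i\big((\nabla^2V^h)\circ f^h\big)\qquad\text{a.e. on }\{\chi_i^h=1\}.$$
Along a subsequence, define symmetric matrix fields $P_i$ and $P_i^+$ by the weak-$*$ limits
$$\chi_i^h\nabla^2U^h\rightharpoonup\theta_iP_i,\qquad \chi_i^h\,(\nabla^2V^h)\circ f^h\rightharpoonup\theta_iP_i^+ .$$
Affine inequalities can be multiplied by $\chi_i^h$ and passed to the limit. Therefore, a.e.,
$$P_i^+\in\mathcal P,\qquad\Lambda(P_i^+)\ge s,\qquad|\xi_i|_{P_i}^2\ge F_i(P_i^+). \tag{14}$$
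Summing the first limit over $i$ also gives $\nabla^2U=\theta_0P_0+\theta_1P_1$.

Now let $\tau\perp c$. Then $\chi_i^h$ is constant along $\tau$, and $A_1\tau=A_0\tau$. Since the gradients converge locally uniformly, we have, in the sense of distributions,
$$\chi_i^h\nabla^2U^h\,\tau=\partial_\tau\big(\chi_i^h\nabla U^h\big)\to\theta_i\,\partial_\tau\nabla U,$$
$$\chi_i^h\big((\nabla^2V^h)\circ f^h\big)A_0\tau=\partial_\tau\big(\chi_i^h\,(\nabla V^h)\circ f^h\big)\to\theta_i\,\partial_\tau\big((\nabla V)\circ\bar f\big).$$
Thus, a.e., $P_1-P_0$ vanishes on the hyperplane $c^\perp$, and $P_1^+-P_0^+$ vanishes on the hyperplane $A_0c^\perp$.

The first fact gives $P_1-P_0=\psi\,cc^\top$ for a scalar field $\psi$. By the choice of $\theta_i$,
$$|\xi_0|_{P_0}^2+|\xi_1|_{P_1}^2=\Lambda(\nabla^2U)+\psi\big(\theta_0(c^\top\xi_1)^2-\theta_1(c^\top\xi_0)^2\big)=\Lambda(\nabla^2U).$$
By the second fact, the symmetric matrix $P_1^+-P_0^+$ has rank at most one, so it is semidefinite. At a.e. point, let $P^+$ be the smaller of $P_0^+$ and $P_1^+$. Then (14), monotonicity of $F_i$ and (12) give
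$$\Lambda(\nabla^2U)\ge F_0(P^+)+F_1(P^+)\ge\Lambda(P^+)+\alpha\ge s+\alpha,$$
which is (13).

*Step 3: iteration.* We show by induction on $j$ that every finite sequence $\phi_0,\dots,\phi_{T-1}$ in $\mathcal L_\rho$ has a chain with $\Lambda(\nabla^2V_T)\ge j\alpha$ a.e. For $j=0$ this is Lemma 6.

Assume the statement for $j$, and apply it to the longer sequence $\phi_0,\dots,\phi_{T-1},\phi^h$. We obtain chains $V_0^h,\dots,V_{T+1}^h$ with $\Lambda(\nabla^2V_{T+1}^h)\ge j\alpha$ a.e. Along a subsequence $h\to0$ all these functions converge. The limits $V_0,\dots,V_T$ form a chain for the original sequence, and Step 2 gives $\Lambda(\nabla^2V_T)\ge(j+1)\alpha$ a.e.

This is impossible for large $j$, because $\Lambda$ is bounded on $\mathcal P$. ∎

It remains to choose the data in (11). We split the response at the worst frequency into two real vectors, as in the classical comparison of real and complex perturbations [10]. We also need the two corresponding gains to differ by rank at most one.

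**Lemma 8.** There are real matrices $\Theta_0,\Theta_1$ with $\|\Theta_i\|\le1$ and $\operatorname{rank}(\Theta_1-\Theta_0)\le1$, and vectors $\xi_0,\xi_1$, such that $w_i=\Theta_iC\xi_i$ and $\xi_i^+=A_{\hat K}\xi_i+Bw_i$ satisfy
$$\sum_i\xi_i^+(\xi_i^+)^\top=\sum_i\xi_i\xi_i^\top,\qquad\sum_i|w_i|^2=\sum_i|C\xi_i|^2=1 .$$

*Proof.* Since $\gamma=1$, there are $|\zeta|=1$ and a unit vector $w\in\mathbb C^m$ such that $\xi=(\zeta I-A_{\hat K})^{-1}Bw$ and $y=C\xi$ satisfy $|y|=1$. The continuous function
$$t\mapsto|\operatorname{Re}(e^{\mathrm it}y)|^2-|\operatorname{Re}(e^{\mathrm it}w)|^2$$
turns into its negative under $t\mapsto t+\pi/2$, so it has a zero. Multiply $w,\xi,y$ by the corresponding phase. Denote real parts by the index $0$ and imaginary parts by the index $1$. Then $|y_i|=|w_i|$ for both $i$. The first identity follows from $A_{\hat K}\xi+Bw=\zeta\xi$ and $\sum_i\xi_i\xi_i^\top=\operatorname{Re}(\xi\xi^*)$, and the second from $|w|=|y|=1$.

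Let $Y\in\mathbb R^{2\times p}$ be isometric on $\operatorname{span}(y_0,y_1)$ and zero on its orthogonal complement. Define $W\in\mathbb R^{2\times m}$ likewise from $w_0,w_1$. In the plane, choose a rotation $O_0$ and a reflection $O_1$ with $O_iYy_i=Ww_i$. Since $O_0^\top O_1$ is a reflection, $O_1-O_0$ has rank one. Take $\Theta_i=W^\top O_iY$. ∎

We can now solve Problem 1. The statement is in the original scaling.

**Theorem 9.** Let $\hat K$ be stabilizing and $\gamma>0$, and let $\phi^\circ$ be the map of Lemma 5. There are $c_1,c_2>0$, depending only on $A,B,C,\hat K$, such that the following hold for all $\rho>0$.

(i) If $\rho\gamma<1$, every $\phi\in\mathcal L_\rho$ satisfies
$$\beta^\star(\phi)\le\frac{c_2}{(1-\rho\gamma)^2},\qquad\Gamma^\star(\phi)\le\frac{\gamma^2}{(1-\rho\gamma)^2}.$$

(ii) If $\rho\gamma<1$ and (4) holds, then
$$\beta^\star(\rho\phi^\circ)\ge\frac{c_1}{(1-\rho\gamma)^2},\qquad\Gamma^\star(\rho\phi^\circ)=\frac{\gamma^2}{(1-\rho\gamma)^2}.$$

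(iii) If $\rho\gamma\ge1$ and (4) holds, no well-conditioned cost matches the law $u=-\hat Kx+\rho\phi^\circ(Cx)$.

*Proof.* Dividing $C$ by $\gamma$ leaves $\beta^\star$ unchanged and divides $\Gamma^\star$ by $\gamma^2$. So we may take $\gamma=1$.

For (i), Lemma 3 with $\delta=(1-\rho)/8$ gives the first bound. The cost (6) has $q(x,u)=g(Cx,u+\hat Kx)$. By Lemma 2(a), the normalized cost $\ell/(1-\rho-4\delta)$ has deviation weight at most $1/((1-\rho)(1-\rho-4\delta))$. Letting $\delta\to0$ gives the second bound.

For (ii) and (iii), let $\ell$ be a normalized well-conditioned cost matching $\kappa_{\rho\phi^\circ}$. By Lemma 4, $(V,V)$ certifies $\rho\phi^\circ$ with $\Gamma=\Gamma(\ell)$. With $V_R=V(R\,\cdot)/R^2$, the pair $(V_R,V_R)$ certifies $\rho\phi^\circ(R\,\cdot)/R$ with the same $L$ and $\Gamma$. By Lemma 5 and compactness of $\mathcal V_L$, every element of $\mathcal L_\rho$ is certified by a pair of equal functions with these constants.

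The reachable subspace of $(A_{\hat K},B)$ contains $\operatorname{im}B$ and is invariant under every $f_\phi$. Restricting to it preserves (4), (8) and $G$. Hence (H) holds for the restricted system.

Let $t=\min\{\rho,1\}$ and take the data of Lemma 8. Apply Lemma 7 with $\Delta_i=t\Theta_i$ and $v_i=(1-t)w_i$. Then $A_i\xi_i+Bv_i=\xi_i^+$, so all terms containing $P$ cancel in (11). What remains is
$$\Gamma(\ell)\,(1-t)^2\ge1. \tag{15}$$
For $\rho<1$, this and (i) give the value of $\Gamma^\star(\rho\phi^\circ)$.

Any well-conditioned cost can be scaled so that $\mu=\|C\|^2$ in (2), and it is then normalized. For $\rho\ge1$, inequality (15) is impossible, which proves (iii). For $\rho<1$, (9) and (15) give the first bound in (ii), with $c_1^{-1}=\|C\|^2(1+M^2\|B\|^2)$. ∎

*Remark 1.* If $\gamma=0$, every $\kappa_\phi$ is matched, whatever $\rho$. Indeed, Lemma 3 uses only $\gamma\le1$, and $C$ can be rescaled so that $\rho<1$.

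*Remark 2.* Part (iii) also excludes strongly convex costs $\ell:\mathbb R^{n+m}\to[0,\infty]$ with $\ell(0)=0$, provided that the value function is finite with a Lipschitz gradient. Such costs may be nonsmooth and may encode constraints. Since $q$ is minimal on the graph of $\kappa_\phi$, the gradient of $V(x)-V(Ax+Bu)$ is a subgradient of $\ell$ there. After scaling $\ell$, strong convexity gives (8) with $v=0$. This is the only case of (8) used in the proof of (iii).

## IV. MPC Matching and Input Nonlinearities

Below the threshold, the cost (6) can be used in MPC in the same way as the quadratic cost of [1].

**Proposition 10.** Let $\rho\gamma<1$ and $\phi\in\mathcal L_\rho$. Consider MPC with stage cost (6), terminal cost $\frac12|x_N|_P^2$, any horizon $N\ge1$ and any constraints. If the $N$-step trajectory generated by $\kappa_\phi$ from $x_0$ is feasible, it is the unique optimal solution.

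*Proof.* By (7), this trajectory minimizes the objective without constraints. The objective is strictly convex in the inputs. ∎

We turn to laws $u=-\sigma(\hat Kx)$, where $\sigma:\mathbb R^m\to\mathbb R^m$ satisfies
$$\sigma(0)=0,\qquad|\sigma(y)-\sigma(\tilde y)|^2\le(\sigma(y)-\sigma(\tilde y))^\top(y-\tilde y). \tag{16}$$
For one input, this means that the slopes of $\sigma$ lie in $[0,1]$. Saturations, dead zones and projections onto closed convex sets containing the origin are all of this form. Let $G_o(\zeta)=\hat K(\zeta I-A)^{-1}B$.

**Corollary 11 (Circle criterion).** Assume $\ker A\cap\ker\hat K=\{0\}$. Every law $u=-\sigma(\hat Kx)$ satisfying (16) is matched by a well-conditioned cost if and only if
$$A\text{ is Schur},\qquad 2I+G_o(\zeta)+G_o(\zeta)^*\succ0\quad\text{for }|\zeta|=1. \tag{17}$$

*Proof.* Condition (16) says that $\phi(y)=y/2-\sigma(y)$ belongs to $\mathcal L_{1/2}$. The laws are thus those of Section II with nominal gain $\hat K/2$, $C=\hat K$ and $\rho=1/2$. The assumption is then (4).

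Either side of the equivalence implies that $A$ and $A-B\hat K/2$ are Schur. Indeed, matched laws are stabilizing, and $\sigma=0$ and $\sigma(y)=y/2$ are admissible. Conversely, the inequality in (17) extends to $|\zeta|\ge1$ by the minimum principle, so $I+G_o/2$ is nonsingular there.

Now $G=G_o(I+G_o/2)^{-1}$. Hence $\gamma<2$ is equivalent to
$$\tfrac14G_o^*G_o\prec(I+G_o/2)^*(I+G_o/2)$$
on the unit circle, which is the inequality in (17). Theorem 9 and Remark 1 complete the proof. ∎

*Remark 3.* For componentwise saturation at $\pm1$, condition (17) also yields a matching quadratic program. By the strict Kalman–Yakubovich–Popov lemma [16], there is $P\succ0$ such that the quadratic form
$$\ell_0(x,u)=|x|_P^2-|Ax+Bu|_P^2+u^\top(u+\hat Kx)$$
is positive definite. Use the stage cost $\ell_0+\|u+\hat Kx\|_1$, the terminal cost $|x_N|_P^2$ and the constraint $\|u\|_\infty\le1$. After telescoping, each stage contributes $u^\top(u+\hat Kx)+\|u+\hat Kx\|_1$. For feasible $u$ this is nonnegative, and it vanishes exactly at $u=-\operatorname{sat}(\hat Kx)$. Hence MPC returns the saturated law at every state and for every horizon.

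## V. Examples

### *Linear and Nonlinear Perturbations*

For $0<r<1$, let
$$A=\begin{bmatrix}0&1\\-r^2&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad\hat K=0.$$
The law $u=\Delta x_2$ gives the characteristic polynomial $\zeta^2-\Delta\zeta+r^2$. By [1], it is matched whenever $|\Delta|<1+r^2$.

On the other hand, $G(\zeta)=\zeta/(\zeta^2+r^2)$ has $\gamma=1/(1-r^2)$. By Theorem 9, all laws $u=\phi(x_2)$ with $\phi\in\mathcal L_\rho$ are matched by well-conditioned costs exactly when $\rho<1-r^2$. As $r\to1$, the linear radius tends to $2$ and the nonlinear radius tends to $0$.

### *A Contracting Controller That Cannot Be Matched*

Let
$$A=0.9\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\hat K=-0.9\begin{bmatrix}1&1\end{bmatrix}.$$
For every slope $s\in[0,1]$, the matrix
$$A-sB\hat K=0.9\begin{bmatrix}0&1\\s-1&s\end{bmatrix}$$
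has induced $\infty$-norm $0.9$. Hence every $\sigma$ satisfying (16) makes the closed loop a global contraction, and every frozen gain $s\hat K$ is matched by [1]. However,
$$1+G_o(\zeta)=\frac{\zeta(\zeta-0.9)}{\zeta^2+0.81}$$
has real part $-0.2195/|\zeta^2+0.81|^2<0$ at $\zeta=e^{\mathrm i\pi/3}$, so (17) fails.

Take $\sigma(y)=(y-\phi^\circ(y))/2$. The resulting controller is smooth, linear near the origin and globally contracting. By Theorem 9(iii), no well-conditioned cost matches it.

### *A Saturated Deadbeat Controller*

For $A=0.9$, $B=0.1$ and $\hat K=9$, condition (17) holds, and Remark 3 applies with $P=50$. MPC with stage cost
$$9.5x^2+0.5u^2+|u+9x|,$$
terminal cost $50x_N^2$ and constraint $|u|\le1$ returns $u=-\operatorname{sat}(9x)$ for every horizon.

## VI. Conclusions

Under the rank condition (4), the small-gain inequality $\rho\gamma<1$ is necessary and sufficient for all $\rho$-Lipschitz modifications of a stabilizing gain to be globally optimal for convex costs with finite condition number. The worst-case condition number is of order $(1-\rho\gamma)^{-2}$, and the worst-case normalized deviation weight equals $\gamma^2(1-\rho\gamma)^{-2}$. One smooth nonlinearity, depending only on the dimensions and scaled by $\rho$, is extremal in this sense for all such plants.

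The converse concerns the full class $\mathcal L_\rho$ on the whole state space. It does not decide whether one prescribed nonlinearity, such as saturation, can be matched beyond the threshold, and it does not cover the subclass of decoupled multi-input nonlinearities. We also do not know whether (4) can be removed.
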